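# LAPRAS with a Telescoping Reserve: A Short Proof of the Utility Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictions about a query stream let a differentially private curator answer much of the stream in advance. LAPRAS, due to Mundra, Sealfon, Sun and Liu, does this with the Matrix Mechanism and paces its remaining budget by estimating the number $B$ of unpredicted queries. Their main theorem bounds the total squared error by $O(B^3\ln(1/\delta)/\varepsilon^2)$ plus a constant times the offline error. We show that this theorem is false for the algorithm as printed, so any proof must amend the algorithm. After two small amendments, we prove the full statement with explicit constants, for both allocation rules and all four budget splits. Privacy follows from a telescoping sum and one use of the Gaussian mechanism, and utility follows by adding variances. The proof uses no property of the estimator and no composition theorem, and it holds for every arrival order.

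## 1. Introduction

A curator who knows a workload of linear queries in advance can correlate the noise across them, and often does far better than one who perturbs each answer separately. Mundra et al. (2026) ask how much of this advantage survives online when an oracle supplies a set $P$ of likely queries. Their mechanism, **LAPRAS**, precomputes answers to $P$ and pays for each unpredicted, or *bad*, query as it arrives.

Their Utility Guarantee (Theorem 4.7) concerns a stream that contains $P$ and has $B$ bad queries. It asserts that, for fixed constants $c,d\ge 1$,

$$
\mathrm{Err}_{\mathrm{LAPRAS}}\;\le\;\frac{cB^3\ln(1/\delta)}{\varepsilon^2}+c\,\mathrm{Err}_{\mathrm{MM}}\;\le\; d\,\mathrm{Err}_{O}. \tag{1}
$$

The three quantities are the total expected squared errors of LAPRAS, the offline Matrix Mechanism, and the online independent-noise baseline.

The difficulty is that $B$ is unknown. Mundra et al. assume random arrival order, estimate $B$ from a stopping time, and compute moments of the estimate through negative hypergeometric sums. Their proof of (1) then takes every bad query to have noise of standard deviation $O(B\sqrt{\ln(1/\delta)}/\varepsilon)$. That step is not derived, and it fails for the printed algorithm.

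It can be secured without estimating anything. When the $b$-th bad query arrives, we already know that $b\le B$, so a variance proportional to $b(b+1)$ is small enough. The privacy cost of Gaussian noise is additive in the reciprocal of the variance, and $\sum_b 1/(b(b+1))=1$. This paper contributes the following.

- **Telescoping Reserve:** We change how LAPRAS converts budget into noise and how it pays out its reserve. The oracle, the precomputed strategy, the budget splits and the two allocation rules are retained (Section 4.1).
- **A Short Proof:** The amended algorithm is $(\varepsilon,\delta)$-differentially private, answers every query, and satisfies (1) with $c=36$ in every arrival order (Section 4.2).
- **Limits of the Printed Algorithm:** We do not prove (1) for the unamended algorithm. We give counterexamples to that statement, show that neither amendment suffices alone, and prove a weaker bound that does hold (Section 5).

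## 2. Related Works

The framework and statement (1) are due to Mundra et al. (2026). So is the observation, which we reuse, that a strategy for the whole stream is also a strategy for $P$. Spreading a privacy budget over an unknown horizon by a convergent series is a standard device. The closest instance we know is Farokhi (2019, Corollary 8), who uses an inverse-square schedule with Laplace noise. On $B$ queries, that schedule has total squared error of order $B^5/\varepsilon^2$. We obtain $B^3$ by applying such a schedule to Gaussian inverse variances, whose additivity underlies concentrated and Gaussian differential privacy (Bun & Steinke, 2016; Dong et al., 2022).

Our privacy argument appends rows to a strategy matrix while keeping its column norms at most one. Nikolov, Tang and Ullman (2026) use the same principle to compete with offline factorization mechanisms, without predictions, up to polylogarithmic factors. Statement (1) asks for a constant factor plus an additive term, and we use none of their results.

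The stopping-time estimator in LAPRAS is the inverse-sampling estimator of Haldane (1945); see also Girshick et al. (1946). Its version without replacement is studied by Espejo et al. (2008) and Mohammadi (2018). We need it only in Section 5. Appendix A obtains its moments by the classical Rao–Blackwell argument, as in Salehi and Seber (2001), and we claim no novelty there.

## 3. Privacy Tools

The database is a histogram $x\in\mathbb R^n$, and $x,x'$ are adjacent if $\|x-x'\|_1\le1$. A query is a row vector $q\in[-1,1]^n$ with true answer $qx$. Throughout, $z$ denotes fresh standard Gaussian noise of the appropriate dimension, and $\Phi$ is the standard normal distribution function.

**Definition 3.1 (Differential Privacy).** A mechanism $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(x)\in E]\le e^\varepsilon\Pr[\mathcal A(x')\in E]+\delta$ for all adjacent $x,x'$ and all events $E$. Any function of the output inherits this property (post-processing).

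**Theorem 3.2 (Gaussian Mechanism; Dwork & Roth, 2014; Balle & Wang, 2018).** *For $\varepsilon>0$ and $0<\delta<1$, let $\sigma=\sigma(\varepsilon,\delta)$ be the least $\tau>0$ with*

$$\Phi\!\left(\tfrac1{2\tau}-\varepsilon\tau\right)-e^{\varepsilon}\,\Phi\!\left(-\tfrac1{2\tau}-\varepsilon\tau\right)\le\delta .$$

*If every column of a matrix $F$ has Euclidean norm at most $1$, then $Fx+\sigma z$ is $(\varepsilon,\delta)$-DP. If $\varepsilon\le1$ and $\delta\le1/2$, then*

$$\sigma^2\le3\Lambda,\qquad\text{where }\Lambda:=\ln(1/\delta)/\varepsilon^2. \tag{2}$$

Bound (2) comes from the classical sufficient condition $\varepsilon^2\tau^2>2\ln(1.25/\delta)$ for $\varepsilon<1$, because $3\ln(1/\delta)>2\ln(1.25/\delta)$. Since this inequality is strict, $\varepsilon=1$ is covered too. Mundra et al. rely on the same classical calibration in their proof, and we read (1) in this parameter range.

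**Definition 3.3 (Matrix Mechanism; Li et al., 2010).** A *strategy* for a list of queries $W$ is a matrix $A$ whose columns have Euclidean norm at most $1$ and whose row space contains every $q\in W$. The mechanism measures $y=Ax+\sigma z$ and answers $q$ by $qA^+y=qx+\sigma qA^+z$. An optimal strategy has total expected squared error $\sigma^2\,\mathrm{cost}(W)$, where

$$\mathrm{cost}(W):=\min_A\sum_{q\in W}\|qA^+\|_2^2 .$$

**Definition 3.4 (Private Online Query Answering).** A set $P$ of predicted queries is given. A stream $Q$ of $S$ queries then arrives, and each must be answered immediately. Neither $P$ nor $Q$ depends on $x$ or on the mechanism's noise. A query is *good* if it lies in $P$ and *bad* otherwise, and $B$ counts the bad queries. As in the proof of Mundra et al., the hypothesis $P\subseteq Q$ means that each predicted query occurs once in the stream.

The benchmarks in (1) are those of Mundra et al. The offline mechanism has $\mathrm{Err}_{\mathrm{MM}}=\sigma^2\,\mathrm{cost}(Q)$. The online baseline adds independent noise of standard deviation $c_2S\sqrt\Lambda$, for a fixed $c_2>0$, so $\mathrm{Err}_O=c_2^2S^3\Lambda$.

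## 4. LAPRAS with a Telescoping Reserve

### 4.1. Privacy Budget Allocation

LAPRAS divides its budget into fractions $\alpha_{\mathrm{MM}}+\alpha_{\mathrm{pool}}+\alpha_{\mathrm{res}}=1$. These pay for the precomputation, a pool for bad queries, and a reserve. The pool has two parts, $\alpha_{\mathrm{pool}}=\alpha_{\mathrm{init}}+\alpha_{\mathrm{bad}}$. In all four splits of Mundra et al. (their Table 1), each of $\alpha_{\mathrm{MM}},\alpha_{\mathrm{init}},\alpha_{\mathrm{bad}},\alpha_{\mathrm{res}}$ is at least $1/6$. We assume this throughout.

#### 4.1.1. Static and Smooth Allocation

Let $T=\lceil\log^2S\rceil$, let $L$ be the position of the $T$-th bad query, and let $\hat B=S(T-1)/(L-1)$. The pool serves the $b$-th bad query if $b\le T$ or $b\le\hat B$. Any later bad query *overflows*.

- *Static Allocation* pays $\alpha_{\mathrm{init}}/T$ for $b\le T$, and $\alpha_{\mathrm{bad}}/(\hat B-T)$ for $T<b\le\hat B$. We follow their Section 4.1.1 here, since the pseudocode calls an unspecified reallocation routine.
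- *Smooth Allocation* pays the remaining pool divided by $\max(1,\hat B_b-b)+1$, where $\hat B_b$ is a running estimate that is frozen at $\hat B$ once $b=T$. If the first bad query arrives at position $t$, then $\hat B_1=S-t+1$.

Neither rule overdraws the pool, and this is all that our proof uses. A *pacing rule* is any rule that computes, from the queries seen so far, fractions $p_b\ge0$ with $\sum_bp_b\le\alpha_{\mathrm{pool}}$. Static and Smooth Allocation are pacing rules, with $p_b=0$ on overflow. So is the rule $p_b\equiv0$.

#### 4.1.2. The Two Amendments

**Calibration.** In the printed algorithm, a fraction $w$ of the budget buys noise of standard deviation $\sigma(w\varepsilon,\delta/(S+1))$. We let it buy standard deviation $\sigma/\sqrt w$, where $\sigma=\sigma(\varepsilon,\delta)$.

**Reserve.** The printed algorithm spends half of the remaining reserve on each overflowing query, and halts when the reserve falls below a threshold. We instead pay $\alpha_{\mathrm{res}}/(b(b+1))$ to the $b$-th bad query, for every $b$.

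> **Algorithm 1: LAPRAS with a telescoping reserve**
>
> 1. Take an optimal strategy $A$ for $P$ and measure $y=Ax+\sigma z/\sqrt{\alpha_{\mathrm{MM}}}$.
> 2. Answer a good query $q$ by $qA^+y$.
> 3. Answer the $b$-th bad query $q_b$ by $q_bx+\sigma z/\sqrt{w_b}$, where $w_b=p_b+\dfrac{\alpha_{\mathrm{res}}}{b(b+1)}$.

### 4.2. Theoretical Analysis

Both theorems below hold for every pacing rule and every fixed arrival order. By averaging, they also hold for a uniformly random order.

**Theorem 4.1 (Privacy Guarantee).** *Algorithm 1 is $(\varepsilon,\delta)$-DP.*

*Proof.* Stack $\sqrt{\alpha_{\mathrm{MM}}}\,A$ and the rows $\sqrt{w_b}\,q_b$ into a matrix $F$. This matrix depends on neither $x$ nor the noise. Each of its columns has squared norm at most

$$\alpha_{\mathrm{MM}}+\sum_{b=1}^Bw_b\;\le\;\alpha_{\mathrm{MM}}+\alpha_{\mathrm{pool}}+\alpha_{\mathrm{res}}\sum_{b=1}^B\Big(\frac1b-\frac1{b+1}\Big)\;\le\;1 .$$

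By Theorem 3.2, $Fx+\sigma z$ is $(\varepsilon,\delta)$-DP. Rescaling its coordinates gives $y$ and the answers to the bad queries, so the whole transcript is a post-processing of it. ∎

**Theorem 4.2 (Utility Guarantee).** *Let $P\subseteq Q$. For all $\varepsilon>0$ and $0<\delta<1$, Algorithm 1 satisfies*

$$\mathrm{Err}_{\mathrm{LAPRAS}}\le12B^3\sigma^2+6\,\mathrm{Err}_{\mathrm{MM}}. \tag{3}$$

*For $\varepsilon\le1$ and $\delta\le1/2$, both inequalities in (1) hold with $c=36$ and $d=\max(1,144/c_2^2)$.*

*Proof.* A strategy for $Q$ is also a strategy for $P$, so $\mathrm{cost}(P)\le\mathrm{cost}(Q)$. The good queries therefore contribute $\sigma^2\,\mathrm{cost}(P)/\alpha_{\mathrm{MM}}\le6\,\mathrm{Err}_{\mathrm{MM}}$. Each of the $B$ bad queries contributes

$$\sigma^2/w_b\le6\,b(b+1)\,\sigma^2\le12B^2\sigma^2 .$$

This proves (3), and (2) then gives the first inequality in (1).

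For the second, view $Q$ as a matrix with $S$ rows. The strategy $Q/\sqrt S$ shows that $\mathrm{cost}(Q)\le S\|QQ^+\|_F^2=S\operatorname{rank}Q\le S^2$. Hence

$$36B^3\Lambda+36\,\mathrm{Err}_{\mathrm{MM}}\le36S^3\Lambda+108S^2\Lambda\le144S^3\Lambda\le d\,\mathrm{Err}_O .\qquad∎$$

## 5. Evaluation of the Printed Algorithm

This section explains why the amendments are needed. The proofs above do not depend on it.

**Counterexamples.** Fix $\varepsilon\le1$ and $\delta\le1/2$, and let $S\to\infty$. Let $Q$ consist of the $S$ point queries on a domain of size $S$, in uniformly random order, and let $P$ contain all but $B$ of them. The identity strategy gives $\mathrm{cost}(Q)\le S$, so (1) claims an error of $O(B^3+S)$.

**Proposition 5.1.** *On these streams the following hold.*

- *(a) Keep the printed calibration, with either reserve rule. For $B=0$, we have $\mathrm{Err}_{\mathrm{LAPRAS}}/\mathrm{Err}_{\mathrm{MM}}\to\infty$.*
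- *(b) Keep the printed reserve rule, with either calibration and with Static or Smooth Allocation. For $S=B^3$, with probability at least $1/2-o(1)$, the last bad query is either left unanswered or receives noise of variance $\Omega(S^2)$.*
- *(c) For $B=1$, the printed algorithm with Smooth Allocation answers every query and has error $\Omega(S^2)$.*

Parts (a) and (b) show that neither amendment suffices alone. Part (c) shows that the printed theorem stays false even if unanswered queries are ignored and polylogarithmic factors in $S$ are allowed.

*Proof.* We first note that

$$\varepsilon',\delta'\le2/S\quad\Longrightarrow\quad\tau:=\sigma(\varepsilon',\delta')=\Omega(S). \tag{4}$$

Indeed, a count perturbed by $\tau z$ is at most $1$ with probability $\Phi(1/\tau)$ if the true count is $0$, and with probability $1/2$ if it is $1$. Privacy forces $\Phi(1/\tau)\le e^{2/S}/2+2/S=1/2+O(1/S)$, so $1/\tau=O(1/S)$.

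(a) The ratio equals $\sigma(\alpha_{\mathrm{MM}}\varepsilon,\delta/(S+1))^2/\sigma^2$, which is nondecreasing in $S$. If it were bounded, Gaussian noise of some finite variance would be $(\varepsilon,0)$-DP. This is impossible, because the likelihood ratio of two shifted Gaussians is unbounded.

(b) Take $B$ large. Put $m=B^2T\le S$, and let $X$ count the bad queries among the first $m$ positions. If $B$ positions are drawn independently and uniformly, they are distinct with probability at least $1-B^2/S=1-1/B$. So $X$ is within total variation distance $1/B$ of $\mathrm{Bin}(B,T/B)$. This binomial has mean $T$ and variance tending to infinity, and the central limit theorem gives $\Pr[X<T]\to1/2$.

On that event $L-1\ge m$, so $\hat B\le S(T-1)/m=B-B/T$. Also $T\le B-B/T$, so at least $B/T$ queries overflow. If the last one is answered, its fraction of the budget is at most $2^{-B/T}$, which is at most $S^{-2}$ because $T=O(\log^2B)$. Its variance is then at least $\sigma^2S^2$ under our calibration, and $\Omega(S^2)$ under the printed one by (4).

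(c) With probability at least $1/2$, the bad query arrives at a position $t\le\lceil S/2\rceil$. Its fraction of the budget is then at most $1/(S-t+1)\le2/S$, and (4) applies. ∎

**What Survives.** The printed Static Allocation obeys a bound of the same shape as (1), if we allow logarithmic losses and leave out the overflowing queries.

**Proposition 5.2.** *Let $P\subseteq Q$, $\varepsilon\le1$, $\delta\le1/2$ and $T\ge3$, and let the order be uniformly random. Under the printed algorithm with Static Allocation, the answers that do not draw on the reserve have total expected squared error at most*

$$108\,\Lambda'\,\big(\mathrm{cost}(Q)+BT^2+2B^3\big),\qquad\text{where }\Lambda':=\ln\!\big((S+1)/\delta\big)/\varepsilon^2 .$$

*Proof.* By (2), a fraction $w$ buys variance at most $3\Lambda'/w^2$. The good queries thus contribute at most $108\Lambda'\,\mathrm{cost}(Q)$. Set $\hat B=0$ if $B<T$. A bad query served by the pool has $w\ge1/(6\max(T,\hat B))$, so its variance, given the order, is at most $108\Lambda'(T^2+\hat B^2)$. There are at most $B$ such queries, and $\mathbb E[\hat B^2]\le2B^2$ by Lemma A.1. ∎

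## 6. Conclusion

The utility guarantee of LAPRAS fails as printed, and holds in full once the calibration and the reserve are amended. Its proof then rests on two facts: $b\le B$ and $\sum_b1/(b(b+1))=1$. Estimating $B$ may still improve accuracy in practice, which we have not tested. Any such pacing rule can be placed in the pool without further analysis.

## A. Theoretical Analysis of the Estimator

The following lemma is used only in Proposition 5.2. It also recovers Lemma A.1, Theorems 4.2 and 4.3, and Corollary 4.4 of Mundra et al. without binomial sums. Write $(u)_k=u(u-1)\cdots(u-k+1)$.

**Lemma A.1.** *Let the order be uniformly random and let $2\le T\le B$. For $1\le k<T$,*

$$\mathbb E\left[\frac{(T-1)_k}{(L-1)_k}\right]=\frac{(B)_k}{(S)_k}.$$

*In particular $\mathbb E[\hat B]=B$. If $T\ge3$, then*

$$\mathrm{Var}[\hat B]<\frac{S(T-1)}{(S-1)(T-2)}B(B-1)-B^2\le\frac{B^2}{T-2}.$$

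*Proof.* The first $k$ queries are all bad with probability $(B)_k/(S)_k$. Given $L$, the first $L-1$ positions contain exactly $T-1$ bad queries. These are uniformly placed, since permuting those positions does not change $L$. The same event therefore has conditional probability $(T-1)_k/(L-1)_k$, and averaging over $L$ proves the identity.

The case $k=1$ gives $\mathbb E[\hat B]=B$. For the variance, apply the case $k=2$ to

$$\hat B^2<S^2\,\frac{T-1}{T-2}\cdot\frac{(T-1)_2}{(L-1)_2}.$$

The last inequality of the lemma follows from $S(B-1)/(S-1)\le B$. ∎
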